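# A Square-Root Law for Payoff Control by Alliances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game, a player can sometimes impose a linear relation on the payoffs, whatever the others do. Tan, Su, Wu and Wang showed that $k$ allies with $m$ actions each, using independent Markov strategies, generate $m^k$ ruling vectors, which span up to $m^k-1$ dimensions. In this paper, we determine how much of this exponential growth can be turned into control. We count the independent payoff relations that an alliance can enforce at once on a set of games of positive measure. We assume that every player has $m$ actions, that there are at least $m^k+3$ outsiders, and that the continuation probability is a positive constant or the expected length is infinite. The known ruling vectors yield exactly $k(m-1)$ relations, a number the allies also reach separately. The best Markov strategies yield $(1+o(1))\sqrt{k(m-1)m^k/2}$ relations as $k\to\infty$, and we find the exact number for an infinite family of alliances. For $k\ge3$, two rounds of memory yield exactly $m^k-1$, and no strategy yields more. The upper bounds for Markov and for unrestricted strategies hold for every continuation probability. The matching constructions pin outsiders' payoffs in open sets of games in which those payoffs depend mainly on the allies' actions.

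## 1 INTRODUCTION

Game theory studies decisions whose outcomes depend on several participants. When the same participants meet repeatedly, each can respond to what the others have done, which makes reciprocity possible [1]. It also makes control possible. Press and Dyson [2] found *zero-determinant strategies*, with which one player of the repeated prisoner's dilemma forces the two payoffs onto a line. Akin [3] traced this to a telescoping identity, and the theory was extended to multiplayer dilemmas and alliances [4] and to general action spaces [5].

For one player and one relation, the limits of control are well understood. Dimou and McAvoy [6] characterized the relations enforceable with arbitrary memory in discounted games. They showed that it suffices to remember one's own last mixed action and the opponent's last action. Less is known about several relations at once. Ueda and Tanaka [7] observed that the Press–Dyson vectors of an $m$-action player span at most $m-1$ dimensions, and they gave a three-action game in which one player enforces two relations.

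Tan, Su, Wu and Wang [8] studied alliances whose members randomize independently. For $k$ allies with Markov strategies they obtained one *ruling vector* for each of the $m^k$ joint actions, subject to one linear dependence. They read this as an exponential synergy, and their algorithm searches for payoff relations in the span of these vectors. We call them the *standard* ruling vectors.

Two numbers compete here:
$$M=m^k,\qquad D=k(m-1).$$
There are $M$ standard vectors, but after each history the allies choose only $D$ probabilities. The vectors therefore cannot be adjusted freely to fit a given game. It is also unclear whether they exhaust the ruling vectors of a Markov strategy.

In this paper, we define the *ruling capacity* of a class of strategies as the largest number of independent relations that it enforces on a set of games of positive measure. Suppose that there are at least $M+3$ outsiders, and that the continuation probability is a positive constant or the expected length is infinite. We prove the following.

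| Class | Capacity | $m=2,\ k=4$ | $m=2,\ k=11$ | $m=2,\ k=26$ |
|---|---|---|---|---|
| Markov, standard vectors | $D$ | 4 | 11 | 26 |
| All Markov strategies | $(1+O(k^{-1/2}))\sqrt{MD/2}$ | 6 | 112 | 30,720 |
| Memory two, or unrestricted ($k\ge3$) | $M-1$ | 15 | 2,047 | 67,108,863 |

The numerical entries are exact. Thus the algorithm of [8] can be improved exponentially within Markov strategies, and the improvement stops near the square root of the number of joint actions. In the asymptotically optimal Markov strategy, about half of the allies serve mainly as dice for the others.

Using observed actions as a public lottery is a classical device [9]. That the equation behind payoff control need only hold on average over the ruler's mixed action was shown in [6]. Our contribution is to determine how many relations such averaging allows when the allies must supply the randomness themselves.

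Section 2 sets up the model. Section 3 defines the capacity and proves the upper bounds. Section 4 constructs the Markov strategies and derives the square-root law. Section 5 treats memory two, and Section 6 discusses the scope of the results.

## 2 PRELIMINARIES

In this section, we recall the model of [8], in notation that separates the allies from the outsiders.

### 2.1 Games and alliances

There are $n$ players, each with action set $\mathbb Z_m$, where $m\ge2$. Players $1,\dots,k$ are the *allies* and the rest are the *outsiders*. Their sets of joint actions are $A=\mathbb Z_m^k$ and $B=\mathbb Z_m^{n-k}$. A *game* is a payoff function $u:A\times B\to\mathbb R^n$, viewed as a point of $\mathbb R^{nM|B|}$. The terms *null* and *almost every* refer to Lebesgue measure.

Players randomize independently. A mixed action of the alliance therefore lies in the set $X\subset\mathbb R^A$ of product distributions, which has dimension $D$. We write $e_a$ for the unit vector of $a\in A$. A vector is *zero-sum* if its entries add up to zero.

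We assume throughout that
$$n-k\ge M+3. \tag{1}$$
Put $N=n-k\ge5$. Since $k<M\le N-3$, we have
$$M(n+4M)<(N-3)(6N-15)<2^N\le|B|. \tag{2}$$

### 2.2 Repeated games

After round $t$, play continues with probability $c(t)$. Round $t$ is thus reached with probability $p(t)=c(1)\cdots c(t-1)$. All past actions are observed. A *strategy* $s$ of the alliance assigns a point $s(h)\in X$ to each history $h$. It has *memory* $L$ if, on histories of length at least $L$, it depends only on the last $L$ action profiles. A *Markov* strategy has memory one, and is given by $s(\emptyset)$ and the points $s(a,b)$.

**Definition 1 (Enforced relations).** A strategy *fixes* $\Phi:A\times B\to\mathbb R^r$ at $\gamma\in\mathbb R^r$ if, for all strategies of the outsiders,
$$\lim_{t\to\infty}\frac{\sum_{t'\le t}p(t')\,\mathbb E\,\Phi(a^{t'},b^{t'})}{\sum_{t'\le t}p(t')}=\gamma .$$
It *enforces $r$ independent relations* in the game $u$ if it fixes $\alpha u$ for some $r\times n$ matrix $\alpha$ of rank $r$. If the rows of $\alpha$ are unit coordinate vectors, it *pins* the corresponding payoffs.

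In the terms of [8], the coordinates of $\Phi-\gamma$ are ruling vectors. The definition of a ruling strategy in [8] also asks that every individual payoff converge, which is automatic for finite expected length. For infinite expected length we require convergence only of the enforced combinations, as the ruling-vector criterion of [8] does.

We call $c$ *regular* if $c(t)\equiv\delta\in(0,1)$ or if $\sum_tp(t)=\infty$. In the second case we set $\delta=1$. In that case a bounded sequence with a Cesàro limit has the same $p$-weighted limit. This follows from summation by parts, because $p$ is nonincreasing and its sum diverges.

**Definition 2 (Standard ruling vectors).** For regular $c$ and a Markov strategy $s$, the *standard ruling vectors* [8, Theorem 4] are the $M$ coordinates of the function
$$(a,b)\mapsto\delta\,s(a,b)+(1-\delta)\,s(\emptyset)-e_a. \tag{3}$$

Our constructions are verified by the following form of the telescoping argument of [3, 5, 6, 8].

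**Lemma 1 (Sufficient condition for control).** *Let $c$ be regular. Suppose that a bounded $\mathbb R^r$-valued function $W$ of the history satisfies*
$$W(h)=\sum_{a}s(h)(a)\big[\Phi(a,b)-\gamma+\delta W(h,(a,b))\big] \tag{4}$$
*for all $h$ and $b$. Then $s$ fixes $\Phi$ at $\gamma+(1-\delta)W(\emptyset)$.*

*Proof.* Let $w_t$ be the expectation of $W$ at the start of round $t$. Given the history, $a^t$ and $b^t$ are independent, so (4) gives $\mathbb E\,\Phi(a^t,b^t)-\gamma=w_t-\delta w_{t+1}$. If $\delta<1$, multiply by $(1-\delta)\delta^{t-1}$ and sum. If $\delta=1$, the partial sums are bounded, so the Cesàro limit and the weighted limit are zero. ∎

## 3 RULING CAPACITY

In this section, we define the capacity and bound it from above. We first show that every Markov strategy that fixes a function solves a finite system of equations. We then compare the number of equations with the number of probabilities available.

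**Definition 3 (Ruling capacity).** Let $c$ be regular. The *ruling capacity* of a class of strategies is the largest $r$ such that the games in which some strategy of the class enforces $r$ independent relations do not form a null set. We write $\rho_1$, $\rho_2$ and $\rho_\infty$ for the capacities of Markov, memory-two and unrestricted strategies. We write $\rho_{\rm std}$ for the Markov capacity when the coordinates of $\alpha u-\gamma$ must lie in the span of the standard vectors.

Both the strategy and the relations may depend on the game. Clearly $\rho_{\rm std}\le\rho_1\le\rho_2\le\rho_\infty$.

**Definition 4 (Balance).** A *balance of size $v\ge1$* for $\Phi:A\times B\to\mathbb R^r$ consists of $v$-dimensional subspaces $U,V\subset\mathbb R^A$, linear maps $G,H:\mathbb R^A\to\mathbb R^r$, and points $y(a,b)\in X\cap V$, such that
$$\sum_a\mu(a)\big[\Phi(a,b)+Hy(a,b)\big]=G\mu\qquad\text{for all }\mu\in U,\ b\in B. \tag{5}$$

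The next lemma is a counterpart of the next-round correction condition of [6], for Markov alliances and arbitrary $c$.

**Lemma 2 (Necessary condition for Markov control).** *For every continuation probability $c$, a function that is fixed by a Markov strategy has a balance.*

*Proof.* Adding a constant to $\Phi$ only changes $G$ in (5). So we may assume that $s$ fixes $\Phi$ at $0$. Choose $b_0\in B$.

*Finite expected length.* Let $S_1=\{s(\emptyset)\}$. Let $S_{t+1}$ consist of the points $s(a,b)$ with $b\in B$ and with $a$ in the support of a member of $S_t$. Put $U_t=\operatorname{span}S_t$. Define a linear map $H_t$ by
$$H_te_a=\mathbb E\sum_{t'\ge t}p(t')\Phi(a^{t'},b_0),$$
where $a^t=a$ and each $a^{t'+1}$ is drawn from $s(a^{t'},b_0)$.

Each $x\in S_t$ equals $s(h)$ for a history $h$ of length $t-1$ that has positive probability when the outsiders play their part of it. Let the outsiders play that part and then $b_0$ forever. Compare this with the same behavior, except that they play $b$ in round $t$ if $h$ has occurred. Both give total zero. Subtracting, we obtain
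$$\sum_ax(a)\big[p(t)\Phi(a,b)+H_{t+1}s(a,b)\big]=H_tx .$$
By linearity, this holds for all $x\in U_t$.

If $p$ never vanishes, choose $t$ with $\dim U_{t+1}\le\dim U_t$, which is possible because the dimensions are bounded. Take $V=U_{t+1}$, take a subspace $U\subset U_t$ of the same dimension, and divide by $p(t)$. Put $y(a,b)=s(a,b)$ if $a$ is in the support of a member of $S_t$. The other $a$ do not contribute to (5), and for them any point of $S_{t+1}$ will do.

If instead $p(t)>0=p(t+1)$ for some $t$, then $H_{t+1}=0$. Take any $x\in S_t$, and put $U=V=\mathbb Rx$ and $y\equiv x$.

*Infinite expected length.* When the outsiders mix uniformly, the mixed action of the alliance is a finite Markov chain. Let $S$ be a closed irreducible class that is reached with positive probability. Since uniform play has full support, no behavior of the outsiders leads out of $S$.

Let $g$ be the stationary mean of $\Phi$ in this class. The Poisson equation of the chain gives $W:S\to\mathbb R^r$ such that
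$$\Delta(x,b)=\sum_{a\in\operatorname{supp}x}x(a)\big[\Phi(a,b)-g+W(s(a,b))\big]-W(x)$$
has average zero over $b$, for each $x\in S$.

Fix $x\in S$ and $b\in B$. Let the outsiders play $b$ whenever the mixed action of the alliance is $x$, and uniformly otherwise. The state $x$ remains reachable from all of $S$. Hence the new chain on $S$ has a unique stationary law $\pi$, and $\pi(x)>0$. Averaging $\Delta$ under this law shows that the new mean of $\Phi$ on $S$ is $g+\pi(x)\Delta(x,b)$.

Play outside $S$ is unchanged. So the Cesàro limits under the two behaviors differ by $\Pr(S\text{ is reached})\,\pi(x)\,\Delta(x,b)$. Both limits are zero, and therefore $\Delta\equiv0$.

Set $He_a=\Phi(a,b_0)-g+W(s(a,b_0))$ for $a$ in the support of a member of $S$, and $He_a=0$ otherwise. Then $\Delta(x,b_0)=0$ says that $W(x)=Hx$ on $S$. Now $\Delta\equiv0$ gives (5) with $U=V=\operatorname{span}S$ and $G\mu=H\mu+g\sum_a\mu(a)$. The points $y(a,b)$ are chosen as before. ∎

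A balance of size $v$ imposes $rv$ equations for each $b$, so a small $v$ helps the allies. However, a small subspace contains few product distributions. Define
$$d(v)=\lfloor(m-1)\log_mv\rfloor .$$

We use three standard facts about semialgebraic sets [10]:

- Semialgebraic maps do not increase dimension.
- The dimension of a family is at most that of its base plus the largest dimension of a fibre.
- A set of dimension $d$ has a projection onto some $d$ coordinates with nonempty interior.

**Lemma 3 (Product distributions in a subspace).** *If $V\subset\mathbb R^A$ is a subspace of dimension $v\ge1$, then $\dim(X\cap V)\le d(v)$.*

*Proof.* Use as coordinates on $X$ the $D$ probabilities with which the allies play their nonzero actions. Suppose that $X\cap V$ is nonempty and has dimension $d$. Choose $d$ coordinates onto which it projects with nonempty interior, and let $d_i\le m-1$ of them belong to ally $i$.

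Consider the $\prod_i(d_i+1)$ products that contain at most one chosen coordinate from each ally, including the empty product. Each is the probability of an event, so it is the restriction to $X$ of a linear functional on $\mathbb R^A$. Distinct monomials are linearly independent on an open set. Hence these functionals are independent on $V$, and
$$v\ge\prod_i(d_i+1)\ge\prod_im^{d_i/(m-1)}=m^{d/(m-1)}.$$
The second inequality holds because the convex function $m^{t/(m-1)}$ agrees with $1+t$ at $t=0$ and $t=m-1$. ∎

**Theorem 1 (Limits of collaborative control).** *Assume (1). Outside a null set of games, which does not depend on $c$, the following hold.*

*(a) For every $c$, no strategy enforces more than $M-1$ independent relations.*

*(b) For every $c$, if a Markov strategy enforces $r\ge1$ independent relations, then some integer $v\le M$ satisfies*
$$r<v\qquad\text{and}\qquad rv\le M\,d(v). \tag{6}$$

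*(c) For regular $c$, the standard vectors yield at most $D$ independent relations.*

*Proof.* A game consists of $|B|$ blocks $u(\cdot,b)\in\mathbb R^{nM}$. We use the following counting principle. Let $Z_\theta\subset\mathbb R^{nM}$ be a semialgebraic family of sets, each of dimension less than $nM$, whose parameter $\theta$ has $P<|B|$ real coordinates. The pairs $(\theta,u)$ with all blocks of $u$ in $Z_\theta$ form a set of dimension at most
$$P+|B|(nM-1)<nM|B|.$$
So the games that have all their blocks in a single $Z_\theta$ form a null set.

(a) Suppose that $\alpha u$ is fixed at $\gamma$, where $\alpha$ has $M$ independent rows. The outsiders can play any $b$ forever, so $\gamma$ lies in the convex hull of the points $\alpha u(a,b)$, $a\in A$. Thus, for each $b$, the $M\times M$ matrix with columns $\alpha u(a,b)-\gamma$ is singular. Since $\alpha$ is onto, this is a nontrivial polynomial condition on the block. The parameter $(\alpha,\gamma)$ has $M(n+1)$ coordinates, so the principle applies by (2).

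(b) By (a) we may assume $r<M$. Fix a pair $(r,v)$ that violates (6). We show that the games in which $\alpha u$ has a balance of size $v$, for some $\alpha$ of rank $r$, form a null set. There are finitely many pairs, so Lemma 2 then proves (b).

Let $\theta$ consist of $\alpha$, $G$, $H$ and bases of $U$ and $V$. It has at most $M(n+4M)<|B|$ coordinates. Let $Z_\theta$ be the set of blocks for which (5), with $\Phi=\alpha u$, has a solution $y\in(X\cap V)^A$. A block determines the linear map
$$U\to\mathbb R^r,\qquad\mu\mapsto\sum_a\mu(a)\,\alpha u(a,b).$$
This assignment is a linear surjection onto $\operatorname{Hom}(U,\mathbb R^r)$, which has dimension $rv$. It therefore suffices to show that the maps allowed by (5), namely
$$\mu\mapsto G\mu-\sum_a\mu(a)Hy(a),\qquad y\in(X\cap V)^A,$$
form a set of dimension less than $rv$. We may assume $X\cap V\ne\emptyset$.

By Lemma 3, this set has dimension at most $M\,d(v)$. Moreover, differences of points of $X\cap V$ lie in the zero-sum part $V_0$ of $V$, which has dimension $v-1$. So the set lies in a translate of $\operatorname{Hom}(U,HV_0)$, and has dimension at most $v(v-1)$. Since (6) fails, one of these two bounds is less than $rv$.

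(c) If $\alpha u-\gamma$ is a linear image of (3), then $\alpha u$ has a balance with $U=V=\mathbb R^A$. The proof of (b) shows that (6) holds with $v=M$. Hence $r\le d(M)=D$. ∎

## 4 MARKOV RULING CAPACITY

In this section, we construct Markov strategies that meet (6). We then derive the square-root law and its exact cases, and work out an example with four allies.

Let $f:A\to\mathbb R^r$. We say that a class of strategies *fixes every function near $f$* if there is an $\varepsilon>0$ such that each $\Phi$ with
$$\max_{a,b}\|\Phi(a,b)-f(a)\|<\varepsilon$$
is fixed by some strategy of the class. If $r\le n-k$, we may take $\Phi$ to be the payoffs of $r$ outsiders. These payoffs are then pinned throughout a nonempty open set of games, so the capacity of the class is at least $r$.

Let $X_j$ be the set of product distributions on $\mathbb Z_m^j$. For $y=y^1\otimes\dots\otimes y^j\in X_j$, let $T(y)$ be the span of the tensors obtained by replacing one factor with a zero-sum vector. If $y$ has full support, $T(y)$ is the tangent space of $X_j$ at $y$. If $y=e_z$ is pure, $T(y)$ is spanned by the $j(m-1)$ vectors $e_{z'}-e_z$, where $z'$ differs from $z$ in one coordinate. The spanning tensors depend continuously on $y$. Hence small changes of the points do not lower the dimension of a sum of such spaces.

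**Theorem 2 (Allies as dice).** *Let $c$ be regular and $1\le j\le k$. Let $y_1,\dots,y_\sigma\in X_j$ satisfy $\dim\sum_iT(y_i)\ge\tau$, and let $w\ge1$ be an integer with*
$$w^2\sigma\le m^{k-j}.$$
*Put $r=w\tau$. For almost every $f:A\to\mathbb R^r$, Markov strategies fix every function near $f$. In particular, $\rho_1\ge w\tau$.*

*Proof.* After a small change, we may assume that every $y_i$ has full support.

*The dice.* Write $a=(a',z)$, where $a'\in A'=\mathbb Z_m^j$. We read the actions of the last $k-j$ allies as the base-$m$ digits of an integer $z\in\{0,\dots,m^{k-j}-1\}$. For $l=1,\dots,w$, let $\xi_l(z)$ be the distribution proportional to $l^z$. It is a product distribution, because $l^z$ factors over the digits of $z$. Put
$$U=\mathbb R^{A'}\otimes\operatorname{span}\{\xi_1,\dots,\xi_w\}.$$

On any $w$ consecutive values of $z$, the matrix $(\xi_l(z))$ is a rescaled Vandermonde matrix and is invertible. So the $\xi_l$ are independent. Also, if $I$ contains $w$ consecutive values, a member of $U$ that vanishes on $A'\times I$ is zero. Equivalently, the functionals $\mu\mapsto\mu(a)$ with $a\in A'\times I$ span the dual space $U^*$.

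Divide the range of $z$ into $w\sigma$ intervals of at least $w$ values each. Label them with the pairs $(l,i)$, where $l\le w$ and $i\le\sigma$, and give $a=(a',z)$ the label of $z$. For $a$ with label $(l,i)$, put
$$Y_a=\{y\otimes\xi_l:\ y\in X_j\text{ has full support}\}\subset X\cap U,\qquad x^0(a)=y_i\otimes\xi_l .$$
The tangent space of $Y_a$ at $x^0(a)$ is $T(y_i)\otimes\xi_l$. Let $T$ be the sum of these spaces over all labels. It consists of zero-sum vectors, and $r\le\dim T\le M-1$.

*The potential.* Every $f$ has a unique representation
$$f(a)=\gamma+H\big(e_a-\delta x^0(a)\big), \tag{7}$$
where $\gamma\in\mathbb R^r$ and $H:\mathbb R^A\to\mathbb R^r$ is linear with $He_0=0$. To see this, note that $(H,\gamma)\mapsto f$ is a linear map between spaces of dimension $rM$, so it suffices to prove injectivity.

Suppose $f=0$ and let $\eta$ be a row of $H$. Then $\eta(a)-\delta\langle\eta,x^0(a)\rangle$ does not depend on $a$. If $\eta$ were not constant, every $\langle\eta,x^0(a)\rangle$ would lie strictly between $\min\eta$ and $\max\eta$. This would give $\max\eta-\min\eta<\delta(\max\eta-\min\eta)$, which is impossible. So $H=0$ and $\gamma=0$.

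Since $e_0\notin T$, the restriction of $H$ to $T$ is unconstrained. Hence $HT=\mathbb R^r$ for almost every $f$. Fix such an $f$.

*The strategy.* Define
$$F:\prod_aY_a\to\operatorname{Hom}(U,\mathbb R^r),\qquad F(x)\mu=\delta\sum_a\mu(a)Hx(a).$$
Fix a label $(l,i)$ and a vector $\zeta\in T(y_i)\otimes\xi_l$. The image of the derivative of $F$ at $x^0$ contains the map $\mu\mapsto\mu(a)H\zeta$ for every $a$ with this label. It therefore contains $\mu\mapsto\lambda(\mu)H\zeta$ for every $\lambda\in U^*$. As $HT=\mathbb R^r$, the derivative is onto. So the image of $F$ contains a neighborhood of $F(x^0)$.

By (7), $F(x^0)\mu=H\mu-\sum_a\mu(a)(f(a)-\gamma)$. If $\Phi$ is close enough to $f$, we can therefore choose, for each $b$, points $s(a,b)\in Y_a$ with
$$\sum_a\mu(a)\big[\Phi(a,b)-\gamma+\delta Hs(a,b)\big]=H\mu\qquad\text{for all }\mu\in U. \tag{8}$$
Put $s(\emptyset)=x^0(0)$. Every mixed action of this Markov strategy lies in $U$. Hence (8) gives (4) with $W(h)=Hs(h)$, and Lemma 1 applies. ∎

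**Corollary 1 (Standard vectors are additive).** *Assume (1) and let $c$ be regular. Then $\rho_{\rm std}=D$.*

*Proof.* Take $j=k$, $w=\sigma=1$ and $\tau=D$ in Theorem 2. Then $U=\mathbb R^A$. With $\mu=e_a$, equation (8) says that $\Phi-\gamma-(1-\delta)Hs(\emptyset)$ is the image of (3) under $-H$. So $\rho_{\rm std}\ge D$, and Theorem 1(c) gives equality. ∎

The allies can reach $D$ without collaborating. Assign to each ally her own group of $m-1$ outsiders, whose payoffs depend mainly on her action. Then apply Theorem 2 to her alone, treating all other players as outsiders.

To exceed $D$, we need few points whose tangent spaces have a large sum. We use the following consequence of a theorem of Abo, Ottaviani and Peterson [11, Theorem 5.2]. *If $j\ge3$ and*
$$\sigma=\Big\lfloor\frac{m^j}{j(m-1)+1}\Big\rfloor+m, \tag{9}$$
*then the $\sigma$-th secant variety of the Segre variety $(\mathbb P^{m-1})^j$ fills its ambient space.* By Terracini's lemma, this means that the tangent spaces to the cone of rank-one tensors at $\sigma$ general points span $(\mathbb C^m)^{\otimes j}$.

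The spanning property holds whenever a certain nonzero polynomial in the factors, a minor, does not vanish. It therefore holds for some positive real factors, which we rescale to probability vectors. The tangent space to the cone at such a point $y$ is spanned by $y$ and $T(y)$. We obtain $y_1,\dots,y_\sigma\in X_j$ with
$$\dim\sum_iT(y_i)\ge m^j-\sigma. \tag{10}$$

**Theorem 3 (Square-root law).** *Assume (1) and let $c$ be regular. As $k\to\infty$,*
$$\rho_1=\big(1+O(k^{-1/2})\big)\sqrt{\frac{k(m-1)\,m^k}{2}},$$
*where the implied constant does not depend on $m$, $n$ or $c$.*

*Proof.* *Upper bound.* Let $k\ge2$ and $r=\rho_1$, so that $r\ge D\ge2$. The function $(\log v)/v$ decreases for $v\ge3$, so (6) gives
$$r(r+1)\le M(m-1)\log_m(r+1). \tag{11}$$
Since $r+1\le M$, this implies $r^2\le MD$. Hence $r+1\le2\sqrt{MD}$, and $\log_m(r+1)\le k/2+O(\log k)$. Substituting this into (11) gives
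$$r^2\le\frac{MD}{2}\Big(1+O\Big(\frac{\log k}{k}\Big)\Big).$$

*Lower bound.* Let $k$ be large, $j=\lfloor k/2\rfloor$ and $J=j(m-1)$. Take $\sigma$ from (9). Since $mJ/m^j\le j\,2^{2-j}$, we have $\sigma=(1+O(1/k))\,m^j/J$. By (10), Theorem 2 applies with
$$\tau=m^j-\sigma=(1-O(1/k))\,m^j,\qquad w=\Big\lfloor\sqrt{m^{k-j}/\sigma}\Big\rfloor .$$
The quantity under the root is at least $(1-O(1/k))J$, and $J\ge j$. So rounding loses only a factor $1-O(k^{-1/2})$. Therefore
$$\rho_1\ge w\tau\ge\big(1-O(k^{-1/2})\big)\sqrt{MJ}.$$
Finally, $J=(1-O(1/k))\,D/2$. ∎

For some alliances, perfect codes remove the error term. The use of codes to find independent tangent spaces goes back to work on tensor rank; see [12].

**Theorem 4 (Exact capacities).** *Assume (1) and let $c$ be regular. Let $m$ be a prime power, $\nu\ge2$, $j=(m^\nu-1)/(m-1)$ and $k=2j-\nu$. Then*
$$\rho_1=m^j-m^{j-\nu}.$$

*Proof.* The $m$-ary Hamming code of length $j$ has $\sigma=m^{j-\nu}$ words, and the balls of radius one around them are disjoint. So the spaces $T(e_z)$ at the codewords have disjoint supports. Their sum has dimension $\sigma j(m-1)=m^j-m^{j-\nu}$. Since $\sigma=m^{k-j}$, Theorem 2 with $w=1$ gives the lower bound.

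For the upper bound, let $(r,v)$ satisfy (6). If $v\ge m^j$, the monotonicity of $(\log v)/v$ gives
$$r\le Mj(m-1)/m^j=m^j-m^{j-\nu}.$$
If $v<m^j$, then $d(v)\le j(m-1)-1=m^\nu-2$. Hence
$$r^2<rv\le m^{2j-\nu}(m^\nu-2)<(m^j-m^{j-\nu})^2.$$
∎

The cases $m=2$ and $\nu=2,3,4$ give the Markov row of the table in Section 1.

**Example 1 (Four allies pin six payoffs).** Let $m=2$ and $k=4$, and write the actions as $\pm1$. Suppose that the payoffs $\Phi$ of six outsiders are close to
$$f(a')=(a_1,\ a_2,\ a_3,\ a_1a_2,\ a_1a_3,\ a_2a_3),\qquad a'=(a_1,a_2,a_3).$$
Ally 4 always tosses a fair coin. If it showed $\pm1$, the other three allies next play with mean vector $\beta^\pm\in[-1,1]^3$. Both vectors depend on $(a',b)$. The expectation of $f$ under independent actions with means $\beta$ is $f(\beta)$.

Let $W$ be the expectation of $f$ under the current mixed action. Then (4) holds provided that, for all $a'$ and $b$,
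$$\frac{\Phi(a',+1,b)+\Phi(a',-1,b)}2-\gamma+\frac\delta2\big[f(\beta^+)+f(\beta^-)\big]=f(a').$$
For $\Phi=f$, this is solved by $\beta^\pm=\pm(\frac12,\frac12,\frac12)$ and $\gamma=\delta(0,0,0,\frac14,\frac14,\frac14)$.

At this point, the derivative of $f(\beta^+)+f(\beta^-)$ gives the three sums $\dot\beta_i^++\dot\beta_i^-$ and the three pairwise averages of the differences $\dot\beta_i^+-\dot\beta_i^-$. It is invertible, so a solution exists for every $\Phi$ near $f$.

The coin lets three allies solve six equations with six probabilities. The standard vectors require a separate set of equations for each outcome of the coin. Under (1), they yield at most four relations in almost all of these games.

## 5 MEMORY-TWO RULING CAPACITY

In this section, we show that one more round of memory removes the square root. The Markov strategies above divide the allies between producing randomness and using it. With memory two, all allies can produce randomness in one round and use it in the next. The difficulty is that they must recognize the current phase from the last two profiles alone.

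**Theorem 5 (Memory two attains the full dimension).** *Let $k\ge3$ and let $c$ be regular. If the values of $f:A\to\mathbb R^{M-1}$ are affinely independent, then memory-two strategies fix every function near $f$. Consequently, under (1),*
$$\rho_2=\rho_\infty=M-1.$$

*Proof.* *The corrections.* Let $C=\{z\in A:z_1=0\}$. For nonzero $z\in C$, let $i(z)$ be the position of its first nonzero entry, and put $i(0)=2$. Let $E_z$ be the set of profiles that agree with $z$ outside positions $1$ and $i(z)$. Let $Y_z$ be the set of product distributions with support exactly $E_z$.

Join each $z\in C$ to the profiles that differ from it only in position $1$ or only in position $i(z)$. This graph on $A$ is connected. Indeed, every profile outside $C$ is joined to a member of $C$, and every nonzero member of $C$ is joined to one with fewer nonzero entries. So the vectors $e_{z'}-e_z$ along its edges span the zero-sum subspace of $\mathbb R^A$. By continuity, there are points $x_z^0\in Y_z$ near $e_z$ at which the tangent spaces of the sets $Y_z$ together span this subspace.

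Put $He_a=f(a)$. By affine independence, $H$ maps the zero-sum subspace onto $\mathbb R^{M-1}$. Hence
$$F:\prod_{z\in C}Y_z\to\mathbb R^{M-1},\qquad F(x)=\sum_{z\in C}Hx_z,$$
has a surjective derivative at $x^0$, and its image contains a neighborhood of $F(x^0)$.

*The phase.* For $q\in A$, put $z(q)=q-q_1(1,\dots,1)\in C$. Each fibre of this map consists of $m\ge2$ profiles, any two of which differ in all $k\ge3$ positions. So each set $E_z$ contains at most one profile from each fibre. For every $a\in A$, we can therefore choose a set
$$\Lambda(a)\subset A\setminus E_{z(a)}$$
that contains exactly one profile from each fibre. It has $M/m$ elements.

*The equations.* Define $\gamma$ and $Q$ by
$$M\Big(\frac1\delta+\frac1m\Big)\gamma=\sum_qf(q)+\delta F(x^0),\qquad Q(a,b)=\frac{f(a)-\Phi(a,b)+\gamma}{\delta}.$$
For each $(a,b,b')\in A\times B\times B$, consider the equation
$$M\,Q(a,b)=\sum_{q\notin\Lambda(a)}f(q)+\sum_{q\in\Lambda(a)}\big[\Phi(q,b')-\gamma\big]+\delta F(x). \tag{12}$$
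If $\Phi=f$, then $x^0$ solves it, by the choice of $\gamma$. So if $\Phi$ is close enough to $f$, each of these equations has a solution $x(a,b,b')\in\prod_zY_z$.

*The strategy.* Place a fictitious profile $(0,0)$ before round 1. There are two kinds of history.

- If $h$ ends with $(a,b),(q,b')$ and $q\in\Lambda(a)$, the allies play $s(h)=x_{z(q)}(a,b,b')$. We set $W(h)=Hs(h)$.
- After any other history, including the initial one, the allies mix uniformly. We set $W(h)=Q(a,b)$, where $(a,b)$ is now the last profile of $h$.

This strategy has memory two, and $W$ is bounded. It remains to check (4).

In the first case, the next joint action $q'$ lies in $E_{z(q)}$, so $q'\notin\Lambda(q)$. The next history is thus of the second kind. For every action $b''$ of the outsiders, the bracket in (4) equals
$$\Phi(q',b'')-\gamma+\delta Q(q',b'')=f(q').$$
Its expectation is $Hs(h)$, as required.

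In the second case, let the next profile be $(q,b')$. The bracket in (4) equals $f(q)$ if $q\notin\Lambda(a)$. It equals $\Phi(q,b')-\gamma+\delta Hx_{z(q)}(a,b,b')$ if $q\in\Lambda(a)$. The map $q\mapsto z(q)$ is a bijection from $\Lambda(a)$ to $C$. So by (12), the average of the bracket over $q$ is $Q(a,b)$, as required.

By Lemma 1, the strategy fixes $\Phi$. Hence $\rho_2\ge M-1$, and Theorem 1(a) gives $\rho_\infty\le M-1$. ∎

## 6 DISCUSSION AND CONCLUSIONS

The number of ruling vectors of an alliance was taken in [8] as a sign of its power. We measured this power by the number of relations that can be enforced together on a set of games of positive measure, and found three levels. For fixed $m$ and large $r$, pinning $r$ payoffs takes about $r/(m-1)$ allies with the standard vectors, about $2\log_mr$ allies with the best Markov strategies, and about $\log_mr$ allies with memory two. Longer memory does not raise the capacity.

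These separations occur within the same games. In almost every game of the open set given by Theorem 5, a memory-two alliance pins $M-1$ payoffs, while every Markov alliance obeys (6) and the standard vectors yield at most $D$ relations. The gaps are caused by independent randomization. For a single player, Corollary 1 and Theorem 1(a) show that all four capacities equal $m-1$.

The results have two limitations. First, the upper bounds exclude a null set of games. They say nothing about an exactly symmetric game, such as the public goods example of [8], in which an alliance enforces a particular relation that its members cannot enforce alone. Second, the constructions are local. They require the outsiders' influence on the pinned payoffs to be small, and we have not estimated how small. It remains open how many relations survive as this influence grows, and what the exact value of $\rho_1$ is for general $m$ and $k$.

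## REFERENCES

[1] R. Axelrod and W. D. Hamilton, The evolution of cooperation, Science, Vol.211, 1390–1396, 1981.

[2] W. H. Press and F. J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA, Vol.109, 10409–10413, 2012.

[3] E. Akin, The iterated Prisoner's Dilemma: good strategies and their dynamics, in Ergodic Theory: Advances in Dynamical Systems, De Gruyter, 77–107, 2016.

[4] C. Hilbe, B. Wu, A. Traulsen and M. A. Nowak, Cooperation and control in multiplayer social dilemmas, Proc. Natl. Acad. Sci. USA, Vol.111, 16425–16430, 2014.

[5] A. McAvoy and C. Hauert, Autocratic strategies for iterated games with arbitrary action spaces, Proc. Natl. Acad. Sci. USA, Vol.113, 3573–3578, 2016.

[6] N. Dimou and A. McAvoy, Expectation-enforcing strategies for repeated games, arXiv:2511.19828, 2025.

[7] M. Ueda and T. Tanaka, Linear algebraic structure of zero-determinant strategies in repeated games, PLoS ONE, Vol.15, e0230973, 2020.

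[8] R. Tan, Q. Su, B. Wu and L. Wang, Payoff control in repeated games, arXiv:2108.12644, 2021.

[9] R. J. Aumann and M. Maschler, with R. E. Stearns, Repeated Games with Incomplete Information, MIT Press, 1995.

[10] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Chapters 2–4, 1998.

[11] H. Abo, G. Ottaviani and C. Peterson, Induction for secant varieties of Segre varieties, Trans. Amer. Math. Soc., Vol.361, 767–792, 2009.

[12] M. V. Catalisano, A. V. Geramita and A. Gimigliano, Ranks of tensors, secant varieties of Segre varieties and fat points, Linear Algebra Appl., Vol.355, 263–285, 2002.
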